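# Sparse Decompositions of Semidefinite Matrices and Perspective Reformulations with Nearly Linearly Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k\times k$ Perspective Reformulation strengthens a convex quadratic program with $n$ semicontinuous variables by convexifying up to $n^k$ small blocks of its Hessian. We prove that, when the Hessian is positive definite, nearly linearly many blocks suffice. Let $\lambda>0$ be the smallest eigenvalue of the Hessian scaled to unit diagonal, and let $k$ be fixed. From any given decomposition we sample $O(n\lambda^{-1}\varepsilon^{-2}\log(n/\varepsilon)\log(1/\varepsilon))$ blocks and couple them through $n$ new variables. With high probability, the resulting second-order cone reformulation retains a fraction $1-\varepsilon$ of the strengthening at every point, hence at all branch-and-bound nodes simultaneously. For $k=2$ and $\varepsilon\ge n^{-1/2}$, the dependence on $n$ and $\varepsilon$ is optimal up to logarithms. Without the coupling, or for singular Hessians, $\Omega(n^2)$ blocks can be necessary. If only the root bound is to be preserved, $O(n/\varepsilon^2)$ blocks suffice for every positive semidefinite Hessian and every $k$. Finally, for positive definite Hessians we obtain a decomposition with near-optimal root bound from $O(k\lambda^{-1}\varepsilon^{-2}\log n)$ conic programs whose semidefinite constraints have order at most $k+1$.

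**Keywords:** *Mixed-Integer Quadratic Programming, Semicontinuous variables, Perspective Reformulation, Matrix Decomposition, Sparsification.*

## 1 Introduction

This paper deals with convex Mixed-Integer Quadratic Programs (MIQP) with semicontinuous variables and a nonseparable objective:

$$\min\ \varphi(x,y)=x^TQx+q^Tx+c^Ty \tag{1a}$$

$$\text{s.t. } Ax+By\le b \tag{1b}$$

$$l_iy_i\le x_i\le u_iy_i \qquad i\in N \tag{1c}$$

$$y_i\in\{0,1\} \qquad i\in N. \tag{1d}$$

Here $N=\{1,\dots,n\}$, the matrix $Q$ is positive semidefinite (PSD), and the bounds $l_i\le u_i$ are finite and of any sign.

The usual way to strengthen (1) is to extract a diagonal matrix from $Q$ and replace each extracted term $\delta_ix_i^2$ by $\delta_ix_i^2/y_i$. This is the *Perspective Reformulation* (PR) [13, 14, 28]. Frangioni, Gentile and Hungerford [15] proposed extracting PSD blocks of order $k$ instead, and replacing each block by its convex envelope. On one of their instances with $n=50$, blocks of order two reduced the gap from 8.80% to 0.16%. However, the relaxation took 15 seconds rather than 0.1, and computing the best decomposition took about three days. They left two problems open: making the relaxation affordable, and finding good decompositions efficiently.

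The first difficulty comes from the number of blocks. The diagonal PR has $n$ conic terms, whereas the $k\times k$ PR may have $\Theta(n^k)$. We show that, for positive definite $Q$, this growth can be avoided. Let $\lambda$ be the smallest eigenvalue of $Q$ scaled to unit diagonal. Call *gain* the amount by which a reformulation raises the relaxed objective above $\varphi$. Our results are the following.

- **All nodes at once (Theorem 4.1).** Let $Q\succ0$ and fix any $k\times k$ decomposition. There is a second-order cone reformulation with
$$O\!\left(k^5\,\frac{n}{\lambda\varepsilon^2}\,\log\frac n\varepsilon\,\log\frac1\varepsilon\right)$$
blocks whose gain is at least $1-\varepsilon$ times that of the decomposition *at every point*. The blocks are sampled without looking at the constraints, the bounds or the linear costs.
- **The root alone (Theorem 4.2).** For any $Q\succeq0$ and any $k$, $O(n/\varepsilon^2)$ blocks retain a fraction $1-\varepsilon$ of the improvement in the root bound.
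- **Finding the decomposition (Theorem 5.1).** For $Q\succ0$, a decomposition achieving a fraction $1-\varepsilon$ of the best root improvement is obtained from $O(k\lambda^{-1}\varepsilon^{-2}\log n)$ conic programs with no large semidefinite constraint.
- **Limits (Section 6).** For $k=2$ and $\varepsilon\ge n^{-1/2}$, order $n/\varepsilon^2$ blocks can be necessary. The first result must also depend polynomially on $1/\lambda$.

The first result is the main one, and it is false for the reformulation of [15] as it stands. For fixed $k$ there are well-conditioned, diagonally dominant matrices for which every such reformulation needs $\Omega(n^2)$ blocks to keep even half of the gain everywhere (Proposition 6.2). We remove this obstruction by letting the blocks share one second-moment variable for each index.

Section 2 reviews earlier work and Section 3 introduces the coupled reformulation. Section 4 proves the two sparsification theorems, Section 5 deals with finding decompositions, and Section 6 contains the lower bounds. Conclusions are in Section 7.

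We use the following notation. Throughout, $2\le k\le n$ and $0<\varepsilon\le1/2$. The set $T$ consists of the nonempty subsets of $N$ with at most $k$ elements, so $|T|\le n^k$. For $t\in T$, $E^t$ is formed by the columns of the identity indexed by $t$, and $x_t=(E^t)^Tx$. We put $S_i=\{(0,0)\}\cup([l_i,u_i]\times\{1\})$, and $X$ is the set defined by (1c) and $y\in[0,1]^n$. The polytope $\mathcal F$ of points of $X$ satisfying (1b) is assumed nonempty, and $z_0=\min_{\mathcal F}\varphi$. For $Q\succ0$, $\lambda$ is the largest number with $\lambda\,diag(Q)\preceq Q$. The all-ones vector is $\mathbf 1$, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $0/0=0$.

## 2 Related work on block extractions and sparsification

Diagonal extractions were chosen by an eigenvalue computation in [13] and by a SemiDefinite Program (SDP) in [14]. The one with the best root bound was found in [28], and [15] extended this to blocks of order $k$. Other convexifications of small blocks appear in [2, 3, 4, 17]. In particular, Han, Gómez and Atamtürk [17] gave a much faster SDP for optimal $2\times2$ convexification with nonnegative variables. For dense $Q$, the pairwise versions of all these formulations still have conic constraints for every pair. Second moments shared among blocks already occur in [4, 15, 17], where they serve to optimize the decomposition. We use them to discard blocks.

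A different line of work targets the convex hull itself [10, 12, 27], and [16] reproduces the Shor bound with cuts of sparse support. We know of no earlier result that reduces the number of blocks while guaranteeing the strength of a PR.

Sums of PSD matrices can be sparsified by sampling [23] or deterministically [8, 11], also under linear side constraints [19]. Theorem 4.2 follows from [19] by duality. Sparsifiers are also known for sums of nonlinear losses with suitable symmetry and growth [18], and [6] studies subsampling of relaxations of constraint satisfaction problems. Theorem 4.1 cannot be obtained just by reweighting the convex envelopes of the blocks, because of Proposition 6.2.

Our proof borrows several ideas. Splitting a vector into dyadic levels and allowing a diagonal error term is done in [5, 9], and chaining across scales is central to [18]. We count the cases at each scale with tools from real algebraic geometry [7, 21, 26]. Section 5 applies matrix multiplicative weights [1], and the vectors in Proposition 6.1 are of Alon–Boppana type, as in [24].

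## 3 Perspective relaxations with coupled blocks

### 3.1 The k×k Perspective Reformulation

For a family $\Pi=[\Pi^t]_{t\in T}$ of PSD matrices, with $\Pi^t$ of order $|t|$, write $\mathcal A(\Pi)=\sum_tE^t\Pi^t(E^t)^T$.

**Definition 3.1** *The family $\Pi$ is a $k\times k$ decomposition of $Q$ if the remainder $Q-\mathcal A(\Pi)$ is PSD. Its blocks are the sets $t$ with $\Pi^t\ne0$.*

These are the approximate decompositions of [15]. For each block $t$ and each configuration $J\subseteq t$, introduce $y^{t,J}\ge0$ and a vector $x^{t,J}\in\mathbb R^t$ vanishing outside $J$, subject to

$$\begin{gathered}\sum_Jy^{t,J}=1,\qquad \sum_Jx^{t,J}=x_t,\qquad \sum_{J\ni i}y^{t,J}=y_i\quad (i\in t),\\ l_iy^{t,J}\le x^{t,J}_i\le u_iy^{t,J}\quad (i\in J).\end{gathered} \tag{2}$$

The $k\times k$ PR replaces $x_t^T\Pi^tx_t$ in the objective by $\sum_J(x^{t,J})^T\Pi^tx^{t,J}/y^{t,J}$.

It helps to read (2) probabilistically. A *realization* of $(x,y)\in X$ on $t$ is a finitely supported random vector $(\xi_i,\zeta_i)_{i\in t}$ with $(\xi_i,\zeta_i)\in S_i$ and $\mathbb E(\xi_i,\zeta_i)=(x_i,y_i)$. In the *two-point realization* of index $i$, the pair equals $(x_i/y_i,1)$ with probability $y_i$ and $(0,0)$ otherwise. The variance of $\xi_i$ is then $x_i^2/y_i-x_i^2$, which is the smallest possible by the Cauchy–Schwarz inequality.

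A solution of (2) gives a realization: with probability $y^{t,J}$, let $\zeta$ be the indicator of $J$ and let $\xi=x^{t,J}/y^{t,J}$. Conversely, replacing $\xi$ by $\mathbb E[\xi\mid\zeta]$ turns any realization into one of this form. By Jensen's inequality, this does not increase the expectation of any convex function of $\xi$. Hence, once the new variables are minimized out, the relaxed objective is $\varphi+G_\Pi$, with *gain*

$$G_\Pi(x,y)=\sum_tg_t(x,y),\qquad g_t(x,y)=\min\ \mathbb E\,(\xi-x_t)^T\Pi^t(\xi-x_t). \tag{3}$$

The minimum is over realizations of $(x,y)$ on $t$. The function $f_t=x_t^T\Pi^tx_t+g_t$ is the convex envelope of the block, and it is closed and convex on $X$. We write $z(\Pi)=\min_{\mathcal F}(\varphi+G_\Pi)$ for the root bound.

### 3.2 Coupling the blocks

In (3), a block may give $\xi_i$ a large variance without any other term being affected. We now charge for this variance.

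**Definition 3.2** *A coupled $k\times k$ decomposition of $Q$ is a pair $(\Pi,\delta)$ with PSD blocks, $\delta\in\mathbb R^n_+$, and $\Phi=Q-\mathcal A(\Pi)-diag(\delta)\succeq0$. Its coupled PR is*

$$\min\ x^T\Phi x+q^Tx+c^Ty+\sum_{i\in N}\delta_iw_i+\sum_t\sum_{J\subseteq t}\frac{(x^{t,J})^T\Pi^tx^{t,J}}{y^{t,J}} \tag{4a}$$

$$\text{s.t. (1b)–(1d)},\qquad \text{(2) for every block } t,\qquad w_i\ge x_i^2/y_i\quad (i\in N) \tag{4b}$$

$$w_i\ge\sum_{J\subseteq t}(x_i^{t,J})^2/y^{t,J}\qquad\text{for every block } t \text{ and } i\in t. \tag{4c}$$

The only addition to the PR is (4c). Problem (4) is a mixed-integer second-order cone program with $O(k2^k)$ variables and cones per block, and with the same $n$ binary variables as (1).

Put $\sigma_i^2=w_i-x_i^2$. A *state* is a triple $a=(x,y,\sigma)$ with $(x,y)\in X$, $\sigma\ge0$ and $\sigma_i^2\ge x_i^2/y_i-x_i^2$ for all $i$. For a state $a$ define

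$$\gamma_t(a)=\min\big\{\mathbb E\,(\xi-x_t)^T\Pi^t(\xi-x_t)\ :\ \mathbb E(\xi_i-x_i)^2\le\sigma_i^2\ \ (i\in t)\big\}, \tag{5}$$

again over realizations on $t$. Independent two-point realizations are feasible in (5), and $\gamma_t(a)\ge g_t(x,y)$.

**Observation 3.1** *The relaxed objective of (4), as a function of $(x,y)$, is $\varphi+G_{\Pi,\delta}$, where*

$$G_{\Pi,\delta}(x,y)=\inf\Big\{\sum_i\delta_i\sigma_i^2+\sum_t\gamma_t(x,y,\sigma)\ :\ (x,y,\sigma)\text{ is a state}\Big\}. \tag{6}$$

*Moreover, $G_{\Pi,0}=G_\Pi$, and (4) is an exact reformulation of (1).*

**Proof:** In the correspondence of §3.1, (4c) reads $\mathbb E\xi_i^2\le w_i$, and conditioning on $\zeta$ preserves this inequality. This gives (6). If $\delta=0$, we may take $\sigma$ so large that the constraints in (5) are redundant. If $y$ is binary, the constant realization and $\sigma=0$ show that the gain is zero. □

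## 4 Sparse k×k decompositions

### 4.1 Preserving the gain at every point

Let $\Pi$ be a $k\times k$ decomposition of $Q\succ0$. Choose any $\delta>0$ with $diag(\delta)\preceq Q$. No relation between $\delta$ and $\Pi$ is required. For each block $t$ set

$$\tau_t=\sum_{i\in t}\Pi^t_{ii}/\delta_i,\qquad p_t=\min\{1,K\tau_t\},\qquad K=Ck^5\varepsilon^{-2}\log(n/\varepsilon)\log(1/\varepsilon).$$

Independently for each block, let $s_t=1/p_t$ with probability $p_t$, and $s_t=0$ otherwise. With $\alpha=\varepsilon/3$, define

$$\hat\Pi^t=(1-2\alpha)s_t\Pi^t,\qquad \hat\delta=\alpha\delta. \tag{7}$$

**Theorem 4.1** *There is an absolute constant $C$ such that, for any $Q\succ0$, $\Pi$ and $\delta$ as above, the following hold together with probability at least $1-1/n$:*

1. *$(\hat\Pi,\hat\delta)$ is a coupled $k\times k$ decomposition of $Q$;*
2. *it has at most $2K\sum_iQ_{ii}/\delta_i$ blocks, which is $2Kn/\lambda$ for the choice $\delta_i=\lambda Q_{ii}$;*
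3. *$G_{\hat\Pi,\hat\delta}(x,y)\ge(1-\varepsilon)\,G_\Pi(x,y)$ for all $(x,y)\in X$.*

Replacing $x_i$ by $\sqrt{\delta_i}\,x_i$, we assume in the proof that $\delta=\mathbf 1$. Then $\tau_t=trace(\Pi^t)$. We also put $\theta_t=2\sqrt{k\tau_t}$.

The difficulty lies in part 3: the point may depend on the sample, and its variances may span arbitrarily many orders of magnitude. We therefore examine a state one scale at a time. At scale $r$, we forget everything about an index with $\sigma_i\le r$ except that it is small.

For a state $a$ and $r>0$, let $U(a,r)=\{i:\sigma_i>r\}$. Define $\nu_t(a,r)$ as the infimum of $(\mathbb E\,\eta^T\Pi^t\eta)^{1/2}$ over finitely supported random vectors $\eta\in\mathbb R^t$ such that:

- on $t\cap U(a,r)$ we have $\eta_i=\xi_i-x_i$ for a realization of $(x,y)$ on that set, and $\mathbb E\eta_i^2\le\sigma_i^2$;
- for the other $i\in t$ we have $\mathbb E\eta_i^2\le r^2$.

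**Lemma 4.1** *For every block $t$, state $a$ and $r>0$,*

$$\nu_t(a,2r)\le\nu_t(a,r)\le\sqrt{\gamma_t(a)}\le\nu_t(a,r)+\theta_tr.$$

**Proof:** Passing from (5) to scale $r$, and from scale $r$ to scale $2r$, only relaxes constraints. This gives the first two inequalities.

For the last one, take $\eta$ feasible at scale $r$. For each $i\in t\setminus U(a,r)$, replace $\eta_i$ by $\eta_i'=\xi_i-x_i$, using an independent two-point realization. The resulting vector is feasible in (5). Both $\eta_i$ and $\eta_i'$ have second moment at most $r^2$, so $\mathbb E(\eta_i-\eta_i')^2\le4r^2$. By the triangle inequality, the seminorm $(\mathbb E\,\eta^T\Pi^t\eta)^{1/2}$ increases by at most $2r\sum_{i\in t}\sqrt{\Pi^t_{ii}}\le\theta_tr$. □

We next round these quantities to integers. Let $M=\lceil8/\alpha\rceil$ and $L=2+\log_2M$, and define

$$m_t(a,r)=\left\lfloor\frac{\nu_t(a,r)}{\theta_tr}\right\rfloor,\qquad e_t(a,r)=\begin{cases}m_t(a,r)^2-4m_t(a,2r)^2&\text{if } m_t(a,2r)<M,\\0&\text{otherwise.}\end{cases}$$

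Sums over $r$ below range over all integer powers of two.

**Lemma 4.2** *For every block $t$, state $a$ and $r>0$,*

$$2m_t(a,2r)\le m_t(a,r)\le2m_t(a,2r)+3, \tag{8}$$

*so that $e_t(a,r)\ge0$. Furthermore, $\tilde\gamma_t(a)=\sum_r\theta_t^2r^2e_t(a,r)$ satisfies*

$$(1-\alpha/2)\,\gamma_t(a)\le\tilde\gamma_t(a)\le\gamma_t(a),\qquad \sum_r\theta_t^2r^2e_t(a,r)^2\le36L\,\gamma_t(a). \tag{9}$$

**Proof:** We drop $t$ and $a$ from the notation. The left inequality in (8) follows from $\nu(2r)\le\nu(r)$. The right one follows from

$$\nu(r)\le\sqrt\gamma\le\nu(2r)+2\theta r<\theta r\,(2m(2r)+4).$$

Factoring the difference of squares now gives $0\le e(r)\le6m(r)$.

If $\gamma=0$, all $m(r)$ vanish and (9) is trivial. Otherwise, Lemma 4.1 shows that $m(r)=0$ for large $r$ and that $m(r)\to\infty$ as $r\to0$. Let $r^*$ be the largest power of two with $m(r^*)\ge M$. The terms with $r<r^*$ vanish and the others telescope, so

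$$\tilde\gamma=(\theta r^*m(r^*))^2\le\gamma.$$

Also $\sqrt\gamma<\theta r^*(m(r^*)+2)$, whence $\tilde\gamma/\gamma\ge(M/(M+2))^2\ge1-4/M\ge1-\alpha/2$.

By (8), $m$ at least doubles whenever $r$ is halved. Thus at most $L$ of the scales $r\ge r^*$ have $m(r)\ge1$. Each of them contributes $\theta^2r^2e(r)^2\le36\,\theta^2r^2m(r)^2\le36\gamma$. □

The rounded data at scale $r$ depend on the state only through the indices in $U(a,r)$. The next lemma bounds how many values they can take. Its proof is deferred to Appendix A.

**Lemma 4.3** *For $1\le\ell\le n$, let $\mathcal E_\ell$ be the set of vectors $[e_t(a,r)]_t$ arising from all states $a$ and all $r>0$ with $|U(a,r)|=\ell$. Then $|\mathcal E_\ell|\le\exp(H\ell)$, where $H=C_1k^4\log(nM)$ and $C_1$ is an absolute constant.*

We can now show that the sampling error is small compared with the total variance.

**Lemma 4.4** *If $C$ is large enough, then with probability at least $1-1/(3n)$ every state $a=(x,y,\sigma)$ satisfies*

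$$\sum_ts_t\gamma_t(a)\ \ge\ (1-\alpha)\sum_t\gamma_t(a)-\alpha\|\sigma\|^2. \tag{10}$$

**Proof:** For independent nonnegative random variables $V_t$ and $\beta>0$, one has [20]

$$\mathbb P\Big(\sum_t(\mathbb EV_t-V_t)>\beta\Big)\le\exp\Big(-\frac{\beta^2}{2\sum_t\mathbb EV_t^2}\Big).$$

Fix $e\in\mathcal E_\ell$ and take $V_t=s_t\theta_t^2e_t$ for the blocks with $p_t<1$. The other blocks have $s_t=1$ and cause no error. Since $p_t=K\theta_t^2/(4k)$, we have $\mathbb EV_t^2=(4k/K)\,\theta_t^2e_t^2$. Therefore

$$\sum_t(1-s_t)\theta_t^2e_t\ \le\ \Big(\frac{16kH\ell}{K}\sum_t\theta_t^2e_t^2\Big)^{1/2} \tag{11}$$

fails with probability at most $\exp(-2H\ell)$. By Lemma 4.3, the probability that (11) fails for some $\ell$ and some $e\in\mathcal E_\ell$ is at most $\sum_{\ell\ge1}\exp(-H\ell)$. This is at most $1/(3n)$, after increasing $C_1$ if necessary.

Suppose that (11) always holds. Fix a state $a$ and put $\Gamma=\sum_t\gamma_t(a)$. If $U(a,r)=\emptyset$, then $\eta=0$ is feasible at scale $r$, and all $e_t(a,r)$ vanish. For the other scales, multiply (11) by $r^2$ and add. The Cauchy–Schwarz inequality gives

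$$\sum_t(1-s_t)\tilde\gamma_t(a)\le\Big(\frac{16kH}{K}\Big)^{1/2}\Big(\sum_rr^2|U(a,r)|\Big)^{1/2}\Big(\sum_t\sum_r\theta_t^2r^2e_t(a,r)^2\Big)^{1/2}.$$

The last double sum is at most $36L\Gamma$ by (9), and

$$\sum_rr^2|U(a,r)|=\sum_i\sum_{r<\sigma_i}r^2\le\tfrac43\|\sigma\|^2.$$

For $C$ large enough we have $K\ge768\,kHL/\alpha^2$, and so

$$\sum_t(1-s_t)\tilde\gamma_t(a)\le\alpha\|\sigma\|\sqrt\Gamma\le\tfrac\alpha2\big(\Gamma+\|\sigma\|^2\big).$$

Using (9) once more,

$$\sum_ts_t\gamma_t(a)\ge\sum_ts_t\tilde\gamma_t(a)\ge(1-\tfrac\alpha2)\Gamma-\tfrac\alpha2\big(\Gamma+\|\sigma\|^2\big),$$

which implies (10). □

**Proof of Theorem 4.1:** We show that each part fails with probability at most $1/(3n)$ when $C$ is large.

*Part 1.* We use the matrix Chernoff bound [25, Theorem 1.1]. If independent PSD matrices of order $n$ have norm at most $1/K$ and their sum has mean $I$, then the sum is $\preceq(1+\alpha)I$ except with probability at most $n\exp(-\alpha^2K/3)$.

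Since $E^t\Pi^t(E^t)^T\preceq\tau_tI\preceq\tau_tQ$, the matrix $s_tQ^{-1/2}E^t\Pi^t(E^t)^TQ^{-1/2}$ has norm at most $1/K$ whenever $p_t<1$. The corresponding matrices for the blocks with $p_t=1$ and for the remainder of $\Pi$ are deterministic, and can be split into pieces of that norm. The total mean is $I$. Hence $\mathcal A([s_t\Pi^t])\preceq(1+\alpha)Q$ with the required probability, and then

$$\mathcal A(\hat\Pi)+diag(\hat\delta)\preceq\big((1-2\alpha)(1+\alpha)+\alpha\big)Q\preceq Q.$$

*Part 2.* The expected number of blocks is at most $K\sum_t\tau_t\le K\,trace(Q)$, and $trace(Q)\ge n$. By the scalar Chernoff bound, the number exceeds $2K\,trace(Q)$ with probability at most $\exp(-Kn/3)$.

*Part 3.* The value (5) is positively homogeneous in $\Pi^t$. Under (10), at any state $a$ the expression minimized in (6) for $(\hat\Pi,\hat\delta)$ therefore satisfies

$$\alpha\|\sigma\|^2+(1-2\alpha)\sum_ts_t\gamma_t(a)\ \ge\ (1-2\alpha)(1-\alpha)\sum_t\gamma_t(a)\ \ge\ (1-\varepsilon)\,G_\Pi(x,y).$$

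Taking the infimum over $\sigma$ completes the proof. □

Because the guarantee is pointwise, it survives branching and the addition of cuts in $(x,y)$. For a nonempty set $\mathcal N\subseteq X$, let $z_0(\mathcal N)$, $z_\Pi(\mathcal N)$ and $\hat z(\mathcal N)$ be the infima over $\mathcal N$ of $\varphi$, $\varphi+G_\Pi$ and $\varphi+G_{\hat\Pi,\hat\delta}$.

**Corollary 4.1** *If the conclusions of Theorem 4.1 hold, then for all $q$, $c$ and nonempty $\mathcal N\subseteq X$,*

$$\hat z(\mathcal N)-z_0(\mathcal N)\ge(1-\varepsilon)\big(z_\Pi(\mathcal N)-z_0(\mathcal N)\big).$$

*In particular, if a tree branching on $(x,y)$ proves a lower bound $\bar z$ for (1) with the PR of $\Pi$, the same tree proves the bound $\bar z-\varepsilon(\bar z-z_0)$ with the sparse coupled PR.*

**Proof:** On $X$ we have $\varphi+G_{\hat\Pi,\hat\delta}\ge\varepsilon\varphi+(1-\varepsilon)(\varphi+G_\Pi)$, which gives the first claim. For the second, apply it at each nonempty leaf $\mathcal N\subseteq\mathcal F$, where $z_0(\mathcal N)\ge z_0$. □

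### 4.2 Preserving the root bound

If the blocks may depend on the whole instance and only the root matters, the coupling, the logarithms and the dependence on $k$ and $\lambda$ all disappear.

Let $(x^0,y^0)$ minimize $\varphi$ on $\mathcal F$, and write $d=x-x^0$. Then

$$\varphi(x,y)=z_0+h(x,y)+d^TQd, \tag{12}$$

where $h$ is affine and, by first-order optimality, nonnegative on $\mathcal F$.

We use the following theorem of Lau, Wang and Zhou [19, Theorem 1.2]. Let $P_t$ be PSD matrices of order $n$ with $\sum_tP_t\preceq I$, and let $\mathcal H$ be a subspace of codimension $O(n)$. Then there is $s\ge0$ with $O(n/\varepsilon^2)$ nonzero entries such that $s-\mathbf 1\in\mathcal H$ and $\sum_t(s_t-1)P_t$ has spectral norm at most $\varepsilon$.

**Theorem 4.2** *For any instance of (1) with $Q\succeq0$ and any $k\times k$ decomposition $\Pi$, there is a $k\times k$ decomposition $\Pi'$ with $O(n/\varepsilon^2)$ blocks such that*

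$$z(\Pi')-z_0\ge(1-\varepsilon)(z(\Pi)-z_0).$$

*The implied constant is absolute.*

**Proof:** We may assume $z(\Pi)>z_0$. Put $\beta=\varepsilon^2(z(\Pi)-z_0)$. Each $f_t$ is the supremum of its affine minorants on $X$, and $\mathcal F$ is compact. By the minimax theorem [22], there are affine functions $\underline f_t\le f_t$ with

$$\varphi-x^T\mathcal A(\Pi)x+\sum_t\underline f_t\ \ge\ z(\Pi)-\beta\qquad\text{on }\mathcal F.$$

Apply the quoted theorem to $P_t=Q^{-1/2}E^t\Pi^t(E^t)^TQ^{-1/2}$. Inverses are taken on the range of $Q$, which contains the range of every block. Writing $\Delta=\mathcal A([s_t\Pi^t])-\mathcal A(\Pi)$, impose the $3n+1$ linear equations

$$\sum_t(s_t-1)\underline f_t=0,\qquad \Delta x^0=0.$$

We obtain $\Delta\preceq\varepsilon Q$, so $\Pi'=[s_t\Pi^t/(1+\varepsilon)]$ is a decomposition. On $\mathcal F$, (12) gives $x^T\Delta x=d^T\Delta d\le\varepsilon(\varphi-z_0)$. Hence

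$$(1+\varepsilon)(\varphi+G_{\Pi'})\ \ge\ (1+\varepsilon)\varphi+\sum_t\underline f_t-x^T\mathcal A(\Pi)x-x^T\Delta x\ \ge\ z(\Pi)-\beta+\varepsilon z_0 .$$

Therefore $z(\Pi')-z_0\ge(z(\Pi)-z_0-\beta)/(1+\varepsilon)=(1-\varepsilon)(z(\Pi)-z_0)$. □

## 5 Finding near-optimal decompositions without a large SDP

Let $z_k$ be the maximum of $z(\Pi)$ over all $k\times k$ decompositions. It is attained, since $z$ is an infimum of affine functions of $\Pi$ and the decompositions form a compact set. In [15], $z_k$ is computed by an SDP with a cone of order $n+1$ and $\Theta(n^2)$ variables linking the blocks. We now avoid both, assuming $Q\succ0$.

For any family $\Pi$ of PSD blocks and any $R\succeq0$ of order $n$, define

$$\psi(\Pi,R)=\min_{(x,y)\in\mathcal F}\big\{h(x,y)+d^T(R+\mathcal A(\Pi))d+G_\Pi(x,y)\big\}.$$

This is a convex minimization problem, and $\psi$ is concave and upper semicontinuous. Put $Y(\Pi,R)=Q^{-1/2}(R+\mathcal A(\Pi))Q^{-1/2}$. Let $\mathcal K$ be the compact convex set of pairs $(\Pi,R)$ with

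$$\mathcal A(\Pi)_{ii}\le Q_{ii}\quad(i\in N),\qquad \langle Q^{-1},R\rangle\le1.$$

On $\mathcal K$ we have $R\preceq Q$. Since $\Pi^t\preceq k\,diag(\Pi^t)$, we also have $\mathcal A(\Pi)\preceq k\,diag(Q)\preceq(k/\lambda)Q$. Thus $0\preceq Y\preceq\omega I$ on $\mathcal K$, where $\omega=1+k/\lambda$.

The algorithm performs $\bar\jmath=\lceil4\omega\varepsilon^{-2}\log n\rceil$ rounds. In round $j$, it normalizes $\exp\big(\frac{\varepsilon}{2\omega}\sum_{i<j}Y_i\big)$ to a matrix $W_j$ of trace one. It then computes

$$(\Pi_j,R_j)\in\arg\max\big\{\psi(\Pi,R)\ :\ (\Pi,R)\in\mathcal K,\ \langle W_j,Y(\Pi,R)\rangle\le1\big\} \tag{13}$$

and sets $Y_j=Y(\Pi_j,R_j)$. Let $(\bar\Pi,\bar R)$ be the average of the pairs found.

**Theorem 5.1** *If $Q\succ0$, then $\Pi=\bar\Pi/(1+\varepsilon)$ is a $k\times k$ decomposition with*

$$z(\Pi)-z_0\ge(1-\varepsilon)(z_k-z_0).$$

**Proof:** Let $\Pi^*$ be an optimal decomposition, with remainder $\Phi$. By (12), $\psi(\Pi^*,\Phi)=z_k-z_0$. Let $d^*$ be the value of $d$ at a minimizer, and put

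$$R^*=\Phi d^*(d^*)^T\Phi\,/\,\big((d^*)^T\Phi d^*\big),$$

with $R^*=0$ if $\Phi d^*=0$. The forms $d^TR^*d$ and $d^T\Phi d$ have the same value and gradient at $d^*$. By convexity the minimizer remains optimal when $\Phi$ is replaced by $R^*$, so $\psi(\Pi^*,R^*)=z_k-z_0$.

Moreover, $R^*\preceq\Phi\preceq Q$ and $R^*$ has rank at most one. Hence $(\Pi^*,R^*)\in\mathcal K$ and $Y(\Pi^*,R^*)\preceq I$. This pair is feasible in every round, so concavity gives $\psi(\bar\Pi,\bar R)\ge z_k-z_0$.

Write $\rho=\varepsilon/(2\omega)$. Since $0\preceq\rho Y_j\preceq(\varepsilon/2)I$, we have $\exp(\rho Y_j)\preceq I+\rho(1+\varepsilon/2)Y_j$. By the Golden–Thompson inequality and $\langle W_j,Y_j\rangle\le1$, each round multiplies $trace\,\exp(\rho\sum_iY_i)$ by at most $\exp(\rho(1+\varepsilon/2))$. The initial trace is $n$. Therefore the largest eigenvalue of $Y(\bar\Pi,\bar R)$ is at most

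$$1+\frac\varepsilon2+\frac{\log n}{\rho\,\bar\jmath}\le1+\varepsilon.$$

In other words, $\bar R+\mathcal A(\bar\Pi)\preceq(1+\varepsilon)Q$, so $\Pi$ is a decomposition. Since $h\ge0$ on $\mathcal F$, we have there

$$(1+\varepsilon)(\varphi+G_\Pi-z_0)\ \ge\ h+d^T(\bar R+\mathcal A(\bar\Pi))d+G_{\bar\Pi}\ \ge\ z_k-z_0,$$

and the claim follows. □

**Observation 5.1** *Problem (13) is the dual of a conic program whose semidefinite constraints have order at most $k+1$ and whose blocks are linked by $3n+2$ variables.*

**Proof:** Let $V=Q^{-1/2}W_jQ^{-1/2}$ and $v^{t,J}=x^{t,J}-y^{t,J}x^0_t$. Consider

$$\begin{array}{ll}\min& h(x,y)+\beta_1+\beta_2+\sum_iQ_{ii}\pi_i\\[2pt] \text{s.t.}&(x,y)\in\mathcal F,\quad \beta_1,\beta_2\ge0,\quad\pi\ge0,\quad \text{(2) for all } t\in T\\[2pt] &dd^T\preceq\beta_1V+\beta_2Q^{-1}\\[2pt] &\sum_Jv^{t,J}(v^{t,J})^T/y^{t,J}\preceq(E^t)^T\big(\beta_1V+diag(\pi)\big)E^t\qquad t\in T.\end{array}$$

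The matrix inequalities are strictly feasible. Dualize them with multipliers $R$ and $\Pi^t$. Minimizing over $\beta_1,\beta_2,\pi$ gives the constraints of (13), and minimizing over the other variables gives $\psi(\Pi,R)$. So optimal multipliers exist and solve (13).

By Schur complements, each inequality indexed by $t$ splits into constraints of order at most $k+1$. Now let $W_j$ have eigenvalues $\chi_i$ and orthonormal eigenvectors $o_i$. The inequality for $dd^T$ is equivalent to

$$\sum_i\frac{(o_i^TQ^{1/2}d)^2}{\beta_1\chi_i+\beta_2}\le1,$$

which needs only second-order cones. The linking variables are $x,y,\pi,\beta_1,\beta_2$. □

Combining Theorems 5.1 and 4.1 gives the following.

**Corollary 5.1** *Let $Q\succ0$. After $O(k\lambda^{-1}\varepsilon^{-2}\log n)$ solutions of (13) and one sampling step, one has with probability at least $1-1/n$ an exact reformulation (4) with at most $2Kn/\lambda$ blocks. Its root bound is at least $z_0+(1-2\varepsilon)(z_k-z_0)$, and it satisfies Corollary 4.1 with respect to the decomposition of Theorem 5.1.*

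## 6 Lower bounds on the number of blocks

The bounds in this section allow the sparse decomposition to have arbitrary blocks, not only multiples of the given ones. We begin with a way to bound the gain from above.

**Observation 6.1** *Let $(\Pi',\delta')$ be a coupled decomposition of $Q$, let $(x,y)\in X$, and let $Z\succeq0$ satisfy $Z_{ii}\ge x_i^2/y_i-x_i^2$ for all $i$. Suppose that every block $t$ has a realization in which $\xi$ has covariance matrix $\preceq(E^t)^TZE^t$. Then $G_{\Pi',\delta'}(x,y)\le\langle Q,Z\rangle$.*

**Proof:** Taking $\sigma_i^2=Z_{ii}$ in (6) bounds the gain by $\langle diag(\delta')+\mathcal A(\Pi'),Z\rangle\le\langle Q,Z\rangle$. □

### 6.1 Dependence on the accuracy

Let $n$ be even, split $N$ into halves $N_1$ and $N_2$, and take $l_i=u_i=1$. Let $\Pi$ be the exact decomposition

$$x^TQx=\frac12\sum_ix_i^2+\frac1n\sum_{i\in N_1,\ j\in N_2}(x_i-x_j)^2.$$

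Here $Q$ has unit diagonal and $\lambda=1/2$. Consider the point with $x_i=y_i=1/3$ on $N_1$ and $x_j=y_j=2/3$ on $N_2$. Each $\xi_i$ has variance $2/9$. This is also the least variance of $\xi_j-\xi_i$ for $i\in N_1$ and $j\in N_2$. Hence $G_\Pi=\frac29\cdot\frac{3n}4$ at this point.

**Proposition 6.1** *Any coupled $2\times2$ decomposition of this $Q$ whose gain at this point is at least $(1-\varepsilon)G_\Pi$ has at least*

$$\frac n2\Big(\min\Big\{\frac n4,\ \frac1{288\,\varepsilon^2}\Big\}-1\Big)$$

*blocks.*

**Proof:** Form the bipartite graph of the blocks meeting both halves. Add at most $n/2$ edges so that each $i\in N_1$ has degree $d_i\ge1$. With orthonormal vectors $o_0,\dots,o_n$, set

$$v_j=\frac{o_0+o_j}{\sqrt2}\quad(j\in N_2),\qquad v_i=\Big(\frac1{\sqrt2}+\frac1{4\sqrt{d_i}}\Big)o_0-\frac1{4\sqrt{d_i}}\sum_{j\sim i}o_j+\beta_io_i\quad(i\in N_1).$$

Since $(1/\sqrt2+1/4)^2+1/16<1$, we can choose $\beta_i$ so that $\|v_i\|=1$. Let $Z_{ij}=\frac29v_i^Tv_j$.

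On edges, $v_i^Tv_j=1/2$, which is the correlation of the realization with $\xi_i\le\xi_j$. Within either half, the inner products lie in $[0,1]$. These correlations are obtained by mixing the independent realization with the one having $\xi_i=\xi_j$. So Observation 6.1 applies.

For nonadjacent $i\in N_1$ and $j\in N_2$, we have $v_i^Tv_j=1/2+1/(4\sqrt{2d_i})$. Thus

$$(1-\varepsilon)\frac{3n}4\ \le\ \frac92\langle Q,Z\rangle\ =\ \frac{3n}4-\sum_{i\in N_1}\frac{1-2d_i/n}{4\sqrt{2d_i}}.$$

The summand is convex in $d_i$, so the average degree $\bar d$ on $N_1$ satisfies $(1-2\bar d/n)/\sqrt{2\bar d}\le6\varepsilon$. Hence $\bar d\ge n/4$ or $\bar d\ge1/(288\varepsilon^2)$. The number of blocks is at least $(\bar d-1)n/2$. □

The same bound applies to the root value. Take for $\mathcal F$ the segment joining this point to the origin, and take the entries of $c$ sufficiently negative. The point then minimizes both $\varphi$ and $\varphi+G_\Pi$ on $\mathcal F$. Consequently, for $k=2$ and small $\varepsilon\ge n^{-1/2}$, Theorem 4.2 is optimal up to a constant. In the same range and for constant $\lambda$, Theorem 4.1 is optimal up to logarithms.

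### 6.2 The roles of the coupling and of definiteness

Now take $[l_i,u_i]=[-1,1]$ and $0\le\mu\le1/2$. Let $\Pi$ be the exact $2\times2$ decomposition

$$x^TQ_\mu x=\mu\sum_ix_i^2+\frac{1-\mu}n\sum_{i<j}(x_i-x_j)^2.$$

This matrix is weakly diagonally dominant and $\mathbf 1^TQ_\mu\mathbf 1=\mu n$. For $\mu>0$ it has $\mu\le\lambda\le2\mu$.

Given another decomposition, call two indices *neighbours* if they share one of its blocks, and let $d_i$ be the number of neighbours of $i$. That decomposition has at least $\sum_id_i/k^2$ blocks.

**Proposition 6.2** *Let $\mu=1/(8k)$. Any uncoupled $k\times k$ decomposition $\Pi'$ of $Q_\mu$ with $G_{\Pi'}\ge\frac12G_\Pi$ on $X$ has at least $n^2/(4k^2)$ blocks.*

**Proof:** For each $i$, consider the point with $x_i=y_i=1/2$, with $(x_j,y_j)=(0,1)$ for the neighbours of $i$, and with $(x_j,y_j)=(0,0)$ elsewhere. Every realization has $\mathrm{Var}\,\xi_i\ge1/4$, and $\xi_j=0$ whenever $y_j=0$. Hence

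$$G_\Pi\ \ge\ \frac14\Big(\mu+(1-\mu)\frac{n-1-d_i}n\Big)\ \ge\ \frac{n-1-d_i}{4n}.$$

Blocks of $\Pi'$ that avoid $i$ have no gain, because $y$ is binary on them. In a block containing $i$, use the two-point realization for $i$ and put $\xi_j=\xi_i-1/2$ for the other indices. This gives $G_{\Pi'}\le\frac14\sum_{t\ni i}\mathbf 1^T\Pi'^t\mathbf 1$.

Adding over the $n$ points,

$$\sum_i\frac{n-1-d_i}{8n}\ \le\ \frac k4\,\mathbf 1^T\mathcal A(\Pi')\mathbf 1\ \le\ \frac{k\mu n}4\ =\ \frac n{32}.$$

Therefore $\sum_id_i\ge n(n-1)-n^2/4\ge n^2/4$. □

In this example the neighbours of $i$ copy its fluctuation at no cost, which is what (4c) prevents. For fixed $k$, Theorem 4.1 keeps half of the gain on the same instance with $O(n\log n)$ blocks. When $\mu$ is small, however, little can be charged for variance.

**Proposition 6.3** *Any coupled $k\times k$ decomposition of $Q_\mu$ whose gain is at least $\frac12G_\Pi$ on $X$ has at least*

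$$\frac n{k^2}\Big(\frac n{1+4n\sqrt\mu}-1\Big)$$

*blocks. In particular, it has at least $n(n-1)/k^2$ blocks if $\mu=0$.*

**Proof:** Suppose that $I_+$ and $I_-$ are disjoint sets of $\ell\ge1$ indices each, and that their union contains no two neighbours. Put $(x_i,y_i)=(\pm1/4,1/4)$ on $I_\pm$, and $(x_j,y_j)=(0,1)$ elsewhere.

A block contains at most one index $i\in I_+\cup I_-$. If it contains one, use the two-point realization for $i$ and put $\xi_j=\xi_i-x_i$ for the other indices. Otherwise use the constant realization. Observation 6.1 with $Z=\frac3{16}\mathbf 1\mathbf 1^T$ bounds the gain by $3\mu n/16$.

For $i\in I_+$ and $j\in I_-$, in any realization $\xi_i-\xi_j$ has mean $1/2$ and is nonzero with probability at most $1/2$. Its variance is therefore at least $1/4$, and $G_\Pi\ge\ell^2/(8n)$. Comparing the two bounds gives $\ell\le n\sqrt{3\mu}$.

Thus every set with no two neighbours has at most $1+4n\sqrt\mu$ elements. By Turán's theorem, the average of the $d_i$ is at least $n/(1+4n\sqrt\mu)-1$. □

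## 7 Conclusions

For fixed $k$, fixed accuracy and $\lambda$ bounded away from zero, the strength of any $k\times k$ PR is available throughout the branch-and-bound tree from $O(n\log n)$ blocks. This is within a logarithm of the number of terms in the diagonal PR. Under the same assumptions, a decomposition that is near-optimal at the root requires only $O(\log n)$ conic programs with small semidefinite constraints.

The results have limits. The comparison at the nodes is with one fixed decomposition, as used in [15], and not with a decomposition optimized anew at each node. The right dependence on $\lambda$ lies between $\lambda^{-1/2}$ and $\lambda^{-1}$, and we have not determined it. The constant $C$ is not optimized, and we report no computational experiments. Smaller values of $K$ can nevertheless be tried safely, since exactness of (4) only requires checking that its remainder is PSD.

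## A Proof of Lemma 4.3

We use two facts, both valid for polynomials with arbitrary real coefficients.

- *Quantifier elimination* [7]. Consider an existential formula with $v$ quantified variables, $v'\ge1$ free variables, and $P\ge2$ polynomials of degree at most $D\ge2$. It is equivalent to a Boolean combination of sign conditions on polynomials in the free variables, whose number and degrees are at most $(PD)^{O(vv')}$.
- *Sign patterns* [21, 26]. Any $P$ polynomials of degree at most $D\ge1$ in $v$ variables take at most $(C_2PD)^v$ sign vectors in $\{-,0,+\}^P$, where $C_2$ is absolute.

**Proof:** There are at most $(2n)^\ell$ choices for the sets $U=U(a,r)$ and $U'=U(a,2r)\subseteq U$. Fix one. If $m_t(a,2r)<M$, then $m_t(a,r)\le2M+1$ by (8). Hence $e_t(a,r)$ is determined by the truth values of

$$\nu_t(a,r)<j\theta_tr\quad(1\le j\le2M+1),\qquad \nu_t(a,2r)<2j\theta_tr\quad(1\le j\le M). \tag{14}$$

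With $U$ and $U'$ fixed, each statement involves only $r$ and the triples $(x_i,y_i,\sigma_i)$ with $i\in t\cap U$. It thus has at most $3k+1$ free variables. Together, the statements involve at most $3\ell+1$ variables.

Each statement in (14) asserts the existence of a finitely supported distribution subject to conditions on at most $3k+1$ expectations, namely those of $\eta_i$, $\zeta_i$, $\eta_i^2$ and $\eta^T\Pi^t\eta$. By Carathéodory's theorem, $3k+2$ atoms suffice. Membership of an atom in $S_i$ is expressed by

$$\zeta_i(1-\zeta_i)=0,\qquad l_i\zeta_i\le x_i+\eta_i\le u_i\zeta_i.$$

Quantifying over the atoms and their probabilities gives an existential formula with $O(k^2)$ variables and $O(k^2)$ polynomials of degree at most three.

By quantifier elimination, each statement is decided by the signs of $\exp(O(k^4))$ polynomials of degree $\exp(O(k^4))$. There are at most $n^k(3M+1)$ statements. The bound on sign patterns now gives

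$$|\mathcal E_\ell|\le(2n)^\ell\Big(n^k(3M+1)\exp(O(k^4))\Big)^{3\ell+1}\le\exp\big(C_1k^4\,\ell\log(nM)\big)$$

for an absolute constant $C_1$. □
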